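# NONCOMMUTATIVE ADDITIVE ENTROPIES OF PARTITIONS

Claude

*Autonomous unpublished manuscript*

We describe all **additive partition entropies with values in an arbitrary group**, on a nonatomic probability space and with no regularity assumed. Their values need not commute: the universal one generates a Heisenberg group with commutator subgroup $\mathbb R\otimes_{\mathbb Q}\Lambda^2_{\mathbb Q}\mathbb R$. We also solve, in every degree, the cocycle equation on independent partitions with values in a $\mathbb Q$-linear space. Both results come from finding the homotopy type of the space of independent partitions.

*AMS subject classifications:* Primary 94A17; secondary 39B52, 55P15, 60A10.

*Keywords and phrases:* partition entropy, independence, Heisenberg group, cocycle equation, partial monoid.

**1. Introduction.** An additive partition entropy is a real function of finite partitions that is additive on independent ones. Paszkiewicz and Sobieszek [11] described the continuous ones, and Sobieszek [16] removed the continuity assumption. Each is the sum of a function of the measures of atoms and a term $\sum\mathfrak m(A_i)(\log 1/P(A_i))$, where $\mathfrak m$ is a finitely-additive set function whose values are $\mathbb Q$-linear endomorphisms of $\mathbb R$. His proof uses a variant of Erdős's theorem [5] that symmetric 2-cocycles are coboundaries.

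The product of independent partitions is commutative. Must the values of an entropy then commute, if we allow them to lie in an arbitrary group? We show that they need not, and find all such entropies (Theorem 1). The commutator is a covariance of information functions. It disappears when the entropy is continuous (Remark 1).

We also ask for the solutions of the cocycle equation when independent partitions take the place of numbers. Theorem 2 gives them in every degree, for values in a $\mathbb Q$-linear space. Degree one is Sobieszek's theorem, and degree two yields the analogue of Erdős's theorem.

Both questions concern the classifying space, in the sense of Segal [13], of the partial monoid of partitions. Theorem 3 determines its homotopy type. In particular its $n$-th homotopy group, for $n\ge2$, is $\mathbb R\otimes_{\mathbb Q}\Lambda^{n+1}_{\mathbb Q}\mathbb R$.

The closest earlier work is [11, 16]. From [11] we borrow the device of exchanging two small sets and compensating with an independent partition. The information cohomology of Baudot and Bennequin [1] and Vigneaux [17] uses a different complex, in which the probability varies and partitions act by conditioning. Finite Heisenberg groups arise in a similar way from pairwise orthogonal vectors in work of Okay [10].

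**2. The results.** As in [11], $P$ is a finitely-additive probability on an algebra of subsets of $\Omega$, and has the *Darboux property*: each measurable $A$ has subsets of every measure between $0$ and $P(A)$. Every nonatomic probability space qualifies. Sets and functions are taken modulo null sets.

Let $\mathfrak A$ be the family of finite partitions. For independent $\mathcal A,\mathcal B$ their common refinement is written $\mathcal A\cdot\mathcal B$. Independence of a tuple always means joint independence. An *additive partition entropy with values in a group* $G$ is a mapping $I\colon\mathfrak A\to G$ such that
$$I(\mathcal A\cdot\mathcal B)=I(\mathcal A)I(\mathcal B)\qquad\text{for independent }\mathcal A,\mathcal B .$$

Let $V$ be the additive group of real simple functions. The *information function* $L(\mathcal A)\in V$ equals $\log 1/P(A)$ on each atom $A$ of $\mathcal A$. By a *finite space* we mean a finite probability space whose points have positive masses. Let $K$ be the Grothendieck group of isomorphism classes of finite spaces under the Cartesian product. The atoms of $\mathcal A$ form a finite space, with class $[\mathcal A]\in K$. Put
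$$U=V\times K,\qquad u(\mathcal A)=(L(\mathcal A),[\mathcal A]).$$
Then $u(\mathcal A\cdot\mathcal B)=u(\mathcal A)+u(\mathcal B)$.

Write $R_n=\mathbb R\otimes_{\mathbb Q}\Lambda^n_{\mathbb Q}\mathbb R$. With scalars acting on the first factor, $R_n$ is the $n$-th exterior power of the real linear space $R_1$. For a simple function $g$ with values in $\Lambda^n_{\mathbb Q}\mathbb R$ put
$$\mathbf Eg=\sum_y P(g=y)\otimes y\in R_n .$$
The formula $e([\mathcal A])=\mathbf EL(\mathcal A)$ defines a homomorphism $e\colon K\to R_1$. For $n\geq1$ define alternating multi-additive mappings $\kappa_n\colon U^n\to R_n$ by
$$\kappa_n\big((v_1,k_1),\dots,(v_n,k_n)\big)=\mathbf E(v_1\wedge\dots\wedge v_n)-e(k_1)\wedge\dots\wedge e(k_n).$$
The product rule for probabilities gives
$$\kappa_n(u(\mathcal A_1),\dots,u(\mathcal A_n))=0\qquad\text{for independent }\mathcal A_1,\dots,\mathcal A_n. \tag{1}$$

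Example 1. *Let $W=\ker\kappa_1$, and let $\Gamma$ be the group $W\times R_2$ with multiplication*
$$(w,z)(w',z')=(w+w',\,z+z'+\kappa_2(w,w')).$$
*By (1), the mapping $J(\mathcal A)=(u(\mathcal A),0)$ is an additive partition entropy with values in $\Gamma$.*

The subgroup $R_2$ is central, and the commutator of $(w,z)$ and $(w',z')$ is $2\kappa_2(w,w')$. Hence
$$[J(\mathcal A),J(\mathcal B)]=2\big(\mathbf E(L(\mathcal A)\wedge L(\mathcal B))-\mathbf EL(\mathcal A)\wedge\mathbf EL(\mathcal B)\big). \tag{2}$$
For $\mathcal A=\langle A,A^c\rangle$ and $\mathcal B=\langle B,B^c\rangle$ this equals
$$2\big(P(A\cap B)-P(A)P(B)\big)\otimes\Big(\log\frac{P(A^c)}{P(A)}\wedge\log\frac{P(B^c)}{P(B)}\Big). \tag{3}$$
For instance, let $P(A)=1/3$ and $P(B)=1/4$. Since $\log2\wedge\log3\ne0$, the two values commute only when $A$ and $B$ are independent.

Theorem 1. *Let $I$ be an additive partition entropy with values in a group $G$. There is a unique homomorphism $\varphi\colon\Gamma\to G$ such that $I=\varphi\circ J$. In particular, the values of $I$ generate a nilpotent group of class at most two.*

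Let $X$ be the simplicial set whose $n$-simplices are the independent tuples $(\mathcal A_1,\dots,\mathcal A_n)$. The faces $d_0$ and $d_n$ omit the first and the last entry. For $0<i<n$, the face $d_i$ replaces $\mathcal A_i,\mathcal A_{i+1}$ by their product. Degeneracies insert the trivial partition. For a function $f$ of simplices put $\delta f=\sum(-1)^if\circ d_i$.

Theorem 2. *Let $n\ge1$, and let $f$ be a function of independent $n$-tuples of partitions with values in a $\mathbb Q$-linear space $Q$. Then $\delta f=0$ if and only if*
$$f(\mathcal A_1,\dots,\mathcal A_n)=\delta h(\mathcal A_1,\dots,\mathcal A_n)+b(u(\mathcal A_1),\dots,u(\mathcal A_n))$$
*for some $h\colon X_{n-1}\to Q$ and some alternating multi-additive $b\colon U^n\to Q$. In particular, every symmetric $Q$-valued solution of*
$$f(\mathcal A,\mathcal B\cdot\mathcal C)+f(\mathcal B,\mathcal C)=f(\mathcal A\cdot\mathcal B,\mathcal C)+f(\mathcal A,\mathcal B)\qquad(\mathcal A,\mathcal B,\mathcal C\text{ independent})$$
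*has the form $f(\mathcal A,\mathcal B)=h(\mathcal A)+h(\mathcal B)-h(\mathcal A\cdot\mathcal B)$.*

Both theorems rest on the fact that, up to homotopy, the equations (1) are all that independence imposes. To make this precise we use standard simplicial homotopy theory [6]. All groups are discrete, $BG$ is the nerve of $G$, and *equivalence* means weak homotopy equivalence.

Using normalized cochains and cocycles on the standard simplex, put
$$\mathsf C_r=\prod_{n\ge1}C^{n-1}(\Delta^r;R_n),\qquad \mathsf Z_r=\prod_{n\ge1}Z^n(\Delta^r;R_n).$$
Then $\mathsf Z$ is the usual model of the product of the Eilenberg–Mac Lane spaces $K(R_n,n)$. The simplicial group $\mathsf C$ is contractible, and $\delta\colon\mathsf C\to\mathsf Z$ is a Kan fibration. Being multi-additive, the $\kappa_n$ are normalized cocycles, so they define a map $\kappa\colon BU\to\mathsf Z$. Its homotopy fibre is
$$Y=\{(w,t)\in BU\times\mathsf C:\ \kappa(w)+\delta t=0\}.$$
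By (1), the formula $x\mapsto(u(x),0)$ defines a map $X\to Y$.

Theorem 3. *The map $X\to Y$ is an equivalence. Consequently*
$$\pi_1X\cong\Gamma,\qquad \pi_nX\cong\mathbb R\otimes_{\mathbb Q}\Lambda_{\mathbb Q}^{n+1}\mathbb R\quad(n\ge2).$$

We first compute the homotopy groups of $Y$. The projection $Y\to BU$ is a Kan fibration with fibre $\mathsf N=\ker\delta$. So $Y$ is a Kan complex, and
$$\pi_nY=\pi_n\mathsf N=R_{n+1}\qquad(n\ge2). \tag{4}$$
The vertices of $Y$ are the elements of $R_1$. As $\kappa_1$ is onto, $Y$ is connected. The edges from $0$ to $0$ are the pairs $(w,z)\in W\times R_2$. Three of them bound a triangle exactly when the third is the product in $\Gamma$ of the first two. Thus $\pi_1Y=\Gamma$, and the edge $\mathcal A$ of $X$ is sent to $J(\mathcal A)$.

Proof of Theorem 1. The group $\pi_1X$ is presented by the generators $\mathcal A\in\mathfrak A$ and the relations saying that $\mathcal A\cdot\mathcal B$ is the product of $\mathcal A$ and $\mathcal B$. So entropies with values in $G$ are the same as homomorphisms $\pi_1X\to G$. Apply Theorem 3. □

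Surjectivity of $\pi_1X\to\Gamma$ can be seen directly, and is needed below.

Lemma 1. *The values of $J$ generate $\Gamma$, and the commutator subgroup of $\Gamma$ is $R_2$.*

Proof. In (3) the two logarithms are arbitrary real numbers. Once they are fixed, $P(A\cap B)-P(A)P(B)$ can be any sufficiently small number. So the commutators (3) generate $R_2$.

It remains to show that the $u(\mathcal A)$ generate $W$. Their images generate $K$, and the kernel of $W\to K$ is $V_0=\{v\in V:\mathbf Ev=0\}$.

Let $S$ be the group of integer-valued simple functions, and $S_0$ the subgroup of those with integral zero. Since $V=S\otimes_{\mathbb Z}\mathbb R$ and $\mathbb R$ is torsion-free, $V_0=S_0\otimes_{\mathbb Z}\mathbb R$. Write the positive and negative parts of an element of $S_0$ as sums of indicators, and cut the sets into matching pieces. This shows that $V_0$ is generated by the functions $a(1_E-1_{E'})$, where $E,E'$ are disjoint and have equal measure, as small as we please given $a$.

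Choose $\mathcal A=\langle A,A^c\rangle$ with $E\subset A$, $E'\subset A^c$ and $\log(P(A)/P(A^c))=a$. Exchanging $E$ and $E'$ gives a partition $\mathcal A'$ with $u(\mathcal A')-u(\mathcal A)=(a(1_E-1_{E'}),0)$. □

**3. The homotopy type.** We now prove Theorem 3. We show that $X$ and $Y$ agree once the position of partitions in $\Omega$ is forgotten, and that homotopy classes not detected by $L$ do not depend on that position.

Let $\mathcal P$ be a small model of the category of finite spaces and measure-preserving maps. A *realization* of $p\in\mathcal P$ is a measure-preserving map $\xi\colon\Omega\to p$. By the Darboux property, it lifts along any morphism $p'\to p$. Lifting along $p\times q\to p$ shows that every $q$ has a realization independent of a given partition.

We also need a *marked* version of these notions. Fix distinct ultrafilters $\alpha,\beta$ in the algebra of measurable sets modulo null sets. Each simple function has a value at $\alpha$ and at $\beta$, so we treat them as points of $\Omega$. Marked finite spaces have two distinguished points, possibly equal, which morphisms and realizations must respect. The lifting property still holds, because $\alpha$ and $\beta$ contain disjoint sets of arbitrarily small measure. Everything up to and including Lemma 3 applies to both versions.

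For a contravariant functor $F$ on $\mathcal P$, let $F(\Omega)$ be the direct limit of its values on the finite partitions of $\Omega$. A realization induces $\xi^*\colon F(p)\to F(\Omega)$. The *copies* of $y=\xi^*x$ are the elements $\eta^*x$, where $\eta$ runs over the realizations of $p$.

By the lifting property, this set is unchanged when $(p,\xi,x)$ is replaced by a refinement. It therefore depends only on $y$. It follows that a natural transformation maps the copies of $y$ *onto* the copies of its image. Homology and homotopy groups commute with direct limits, so their elements have copies too.

The following criterion adapts an idea from the theory of diagrams indexed by finite sets and injections; compare [12]. For homotopy colimits, which are unpointed here, see [2, Ch. XII].

Lemma 2. *Let $F'\to F$ be a map of contravariant functors from $\mathcal P$ to pointed simplicial sets. Write $\pi_n'=\pi_nF'(\Omega)$ and $\pi_n=\pi_nF(\Omega)$. Suppose that:*

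*(a) $\operatorname{hocolim}F'\to\operatorname{hocolim}F$ is an equivalence;*

*(b) $F'(\Omega)$ and $F(\Omega)$ are connected, and $\pi_1'\to\pi_1$ is onto;*

*(c) for $n\ge1$, each element of $\ker(\pi'_n\to\pi_n)$ equals all its copies and is fixed by $\pi_1'$;*

*(d) for $n\ge2$, each element of $\pi_n$ is congruent, modulo the image of $\pi_n'$, to all its copies and all its translates under $\pi_1$.*

*Then $F'(\Omega)\to F(\Omega)$ is an equivalence.*

Proof. First let $M$ be a functor to abelian groups with $M(\Omega)=0$. We claim that all its derived colimits vanish. They are the homology groups of the complex
$$\bigoplus_{p_0\leftarrow\dots\leftarrow p_s}M(p_0).$$
Fix $q$. Replacing each $p_i$ by $p_i\times q$ and pulling back the coefficient defines a chain map. The projections give a chain homotopy between it and the identity.

Each $x\in M(p)$ is killed by some $p'\to p$. If $q$ maps to the product of the fibres of $p'\to p$, with their conditional measures, then $p\times q\to p$ factors through $p'$. (In the marked case, mark this product by sections through the marks of $p'$.) So any given chain is sent to zero for a suitable $q$. This proves the claim.

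Now make $F'\to F$ an inclusion by a mapping cylinder. Suppose the lemma fails. By (b), there is a least $n\ge2$ for which $\Pi=\pi_n(F(\Omega),F'(\Omega))$ is nontrivial. Put $M_t(p)=H_t(F(p),F'(p))$. By the relative Hurewicz theorem [7, Theorem 4.37], $M_t(\Omega)=0$ for $t<n$, and $M_n(\Omega)$ is the quotient of $\Pi$ by the action of $\pi_1'$.

There is a spectral sequence from $\operatorname{colim}_sM_t$ to the relative homology of the homotopy colimits. Its rows $t<n$ vanish by the claim, and its limit vanishes by (a). Hence $\operatorname{colim}M_n=0$.

Let $N$ be the kernel of $\pi'_{n-1}\to\pi_{n-1}$ if this is nontrivial, and the cokernel of $\pi_n'\to\pi_n$ otherwise. The exact sequence of the pair makes $N$ a nontrivial quotient of $\Pi$. By (c) or (d), the quotient map is invariant under $\pi_1'$ and constant on copies. It therefore induces a surjection $M_n(\Omega)\to N$ that is constant on copies. This gives a surjection $\operatorname{colim}M_n\to N$, a contradiction. □

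Using partitions of, and functions on, a finite space $p$ defines functors $X(p)$, $V(p)$, $U(p)=V(p)\times K$ and $Y(p)$. Their values at $\Omega$ are the original objects. We shall apply the unmarked Lemma 2 to $X\to Y$. Condition (a) takes two lemmas.

Let $\mathcal M$ be a class of objects of $\mathcal P$, closed under isomorphisms and products, and containing a uniform space of each cardinality $N\geq1$. Let $K_{\mathcal M}$ be its Grothendieck group. Let $X_{\mathcal M}(p)\subset X(p)$ consist of the tuples of partitions whose spaces of atoms lie in $\mathcal M$.

Lemma 3. *The map $\operatorname{hocolim}X_{\mathcal M}\to BK_{\mathcal M}$ induced by $\mathcal A\mapsto[\mathcal A]$ is an equivalence.*

The underlying phenomenon, for finite sets under the Cartesian product, goes back to Tornehave.

Proof. In simplicial degree $r$, the homotopy colimit is the nerve of the category $\mathcal E_r$ of finite spaces $p$ equipped with $r$ independent partitions of the allowed kind. Taking spaces of atoms gives a functor $\mathcal E_r\to\mathcal M^r$, where $\mathcal M$ is regarded as a groupoid.

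In the other direction, send $(s_1,\dots,s_r)$ to $\prod s_i$ with its coordinate partitions. One composite is isomorphic to the identity. The other is connected to the identity by the natural maps $p\to\prod s_i$. So the nerves of the $\mathcal E_r$ form a $\Gamma$-space in Segal's sense [14], with underlying space $\coprod_{[s]}B\operatorname{Aut}(s)$ and multiplication induced by the Cartesian product.

Its classifying space $\operatorname{hocolim}X_{\mathcal M}$ has fundamental group $K_{\mathcal M}$. By the group completion theorem [8, 14], the homology of its loop space is obtained from $\bigoplus_{[s]}H_*(\operatorname{Aut}(s))$ by inverting all the classes $[s]$. An acyclic component of a loop space is weakly contractible. It therefore suffices to show that, for $j>0$, the map
$$H_j(\operatorname{Aut}(s))\to H_j(\operatorname{Aut}(s\times q)) \tag{5}$$
is zero for a suitable uniform space $q\in\mathcal M$.

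Let $s_\theta$ run over the nonempty sets of unmarked points of $s$ with a given mass $\theta$. If $q$ has $N$ points, then (5) factors through the homology of $\prod_\theta\operatorname{Sym}(s_\theta\times q)$, by way of $N$ disjoint replicas of the action on each $s_\theta$. We use three classical facts.

- There is a homology isomorphism $B\Sigma_\infty\to\Omega_0^\infty S^\infty$, under which disjoint union of actions corresponds to addition of homotopy classes (Barratt–Priddy–Quillen; see [14]).
- The homotopy groups of $\Omega^\infty_0S^\infty$ are finite [15].
- $H_j(\Sigma_d)\to H_j(\Sigma_\infty)$ is an isomorphism for $d>2j$ [9].

The actions on the $s_\theta$ define a map $B\operatorname{Aut}(s)\to\prod_\theta\Omega_0^\infty S^\infty$. Its restriction to the finite $(j+1)$-skeleton has finite order. Take $N>2j$ divisible by this order. Then $N$ times the map is zero on $H_j$. By the first and third facts and the Künneth formula, (5) is zero. □

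Let $D$ be the simplicial set whose $r$-simplices are the finitely supported probability measures on $(B\mathbb R)_r=\mathbb R^r$. Let $m\colon D\to\mathsf Z$ be given by the cocycles
$$\mu\mapsto\sum\mu(a_1,\dots,a_n)\otimes a_1\wedge\dots\wedge a_n .$$
The next lemma is a form of the Dold–Thom theorem [4].

Lemma 4. *Let $S$ be a connected pointed simplicial set, and let $\Phi\colon S\times D\to\mathsf Z$ restrict to $m$ on $*\times D$. Put*
$$S_\Phi=\{(s,\mu,t)\in S\times D\times\mathsf C:\ \Phi(s,\mu)+\delta t=0\}.$$
*Then the projection $S_\Phi\to S$ is an equivalence.*

Proof. It suffices to show that $m$ is an equivalence. Indeed, $(\mathrm{pr},\Phi)\colon S\times D\to S\times\mathsf Z$ is then an equivalence by the five lemma. So is its pullback $S_\Phi\to S\times\mathsf C$ along the fibration $\mathrm{id}\times(-\delta)$, and $\mathsf C$ is contractible.

Let $\mathsf R$ be the simplicial real linear space freely generated by $B\mathbb R$, modulo the base point. Its $r$-simplices are the finitely supported signed measures on $\mathbb R^r\setminus\{0\}$. For $n\ge1$ we have $\pi_n\mathsf R=H_n(B\mathbb R;\mathbb R)=R_n$. Here $1\otimes a_1\wedge\dots\wedge a_n$ corresponds to the cycle $\sum_\sigma\operatorname{sgn}(\sigma)(a_{\sigma(1)},\dots,a_{\sigma(n)})$; see [3, V.6.4]. The map $m$ factors through a linear map $\mathsf R\to\mathsf Z$, which on $\pi_n$ is multiplication by $n!$. It remains to show that $D\to\mathsf R$ is an equivalence.

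Let $D^c\subset\mathsf R$ consist of the nonnegative measures of mass at most $c$. Then $D\cong D^1$, and $D^1$ has one vertex. Let $\rho$ be the endomorphism of $\pi_nD^1$ induced by $\mu\mapsto\mu/2$. The map $(\mu,\nu)\mapsto(\mu+\nu)/2$ is halving on each axis and the identity on the diagonal. Hence $x=\rho(x)^2=\rho(x^2)$ for all $x$, and $\rho$ is bijective.

After rescaling, this says that each inclusion $D^c\subset D^{2c}$ is an equivalence. So is $D^1\subset D^\infty=\bigcup_cD^c$.

Finally, $D^\infty\to\mathsf R$ is degreewise the group completion of a commutative monoid. Such a completion induces an equivalence of classifying spaces. Both simplicial monoids are connected, so passing to loop spaces finishes the proof. □

We can now check (a) for $X\to Y$. An $r$-simplex of $BU(p)$ consists of a map $v\colon p\to\mathbb R^r$ and an element $k\in K^r$. Its image under $\kappa$ depends only on $k$ and the law $\mu$ of $v$; call it $\Phi(k,\mu)$. Regarding $\mu$ as a finite space, we have
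$$Y(p)_r=\coprod_{(k,\mu,t)\in((BK)_\Phi)_r}\mathcal P(p,\mu).$$
Representable functors have contractible homotopy colimits. So $\operatorname{hocolim}Y\to(BK)_\Phi$ is an equivalence, and by Lemma 4 so is $\operatorname{hocolim}Y\to BK$. Together with Lemma 3 for the class of all finite spaces, this proves (a).

Condition (b) follows from Lemma 1.

For (d), use (4). The fibre $\mathsf N$ lies in $Y(p)$ for the one-point space $p$, which has just one realization. So each element of $\pi_nY$, $n\ge2$, is its only copy. Addition in $\mathsf C$ gives a map $Y\times\mathsf N\to Y$ extending the identity of $Y$ and the inclusion of $\mathsf N$. So $\pi_1Y$ acts trivially on $\pi_nY$.

Condition (c) remains. By simplicial approximation, homotopy classes and null-homotopies can be represented by simplicial maps on finite triangulated spheres and balls with ordered vertices. Such a map into $X$ involves finitely many partitions. Call $f\colon T\to X$ and $g\colon T'\to X$ *independent* if the common refinement of the partitions of $f$ is independent of that of $g$.

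Entrywise multiplication then gives a map $T\times T'\to X$ extending $f\vee g$. When $T=T'$, write $f\cdot g$ for its restriction to the diagonal. For spheres we obtain two rules, valid also in each $X_{\mathcal M}(p)$ and $X_{\mathcal M}(\Omega)$:
$$[f\cdot g]=[f][g];\qquad\text{a loop }\mathcal A\text{ independent of }f\text{ fixes }[f]. \tag{6}$$
Every class has a copy independent of a given partition. So, by (6), a class equal to all its copies is fixed by the fundamental group. Thus (c) follows from the next lemma.

Lemma 5. *For $n\ge1$, each element of the kernel of $L_*\colon\pi_nX\to\pi_nBV$ equals all its copies.*

Proof. Represent the element by $f\colon T\to X(p)$, where $T$ is a sphere, and put $x=[f]\in\pi_nX(p)$. Given a realization $\xi$, take $i\ne j$ in $p$ and sets $E\subset\{\xi=i\}$, $E'\subset\{\xi=j\}$ of equal measure. Call the interchange of the values on $E$ and $E'$ an *exchange*.

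Any two realizations differ by finitely many exchanges, since their level sets can be made to agree one at a time. An exchange can be divided into finitely many exchanges of arbitrarily small measure. So it suffices to find $\varepsilon>0$, depending only on $f,i,j$, such that exchanges of measure at most $\varepsilon$ preserve $\xi^*x$.

Mark $p$ by $i,j$. In the marked setting, define $X'\subset X''\subset X$ as follows. In $X'$, each partition has both marks in one atom. In $X''$, each partition has the marks in atoms of equal measure.

Number the vertices of $T$ so that $T\subset\Delta^N$. The numbers
$$L(f(r,s))(j)-L(f(r,s))(i),$$
attached to the edges $(r,s)$ of $T$, form a real 1-cocycle. It is a coboundary: for $n\ge2$ because $T$ is simply connected, and for $n=1$ by assumption. Write it as $\psi(s)-\psi(r)$.

For $1\le r\le N$ let $q_r$ be the space $\{0,1\}$, marked by $0,1$, with masses satisfying
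$$\log\big(q_r(0)/q_r(1)\big)=\psi(r-1)-\psi(r).$$
Put $q=\prod q_r$. Its coordinate partitions form a simplex $g\colon\Delta^N\to X(q)$. By construction, $f\cdot g|_T$ maps into $X''(p\times q)$. As $g|_T$ is null-homotopic, (6) shows that this product represents the pullback of $x$ in $\pi_nX(p\times q)$.

Lemma 6 below says that $X'(\Omega)\to X''(\Omega)$ is an equivalence. Hence there is a marked morphism $p'\to p\times q$ such that the pullback of $x$ to $p'$ comes from $\pi_nX'(p')$. Let $i',j'$ be the marks of $p'$, and let $\varepsilon$ be the smaller of their masses.

Now forget the marks. If $P(E)=P(E')\le\varepsilon$, then $\xi$ lifts to a realization $\xi'$ of $p'$ equal to $i'$ on $E$ and to $j'$ on $E'$. Exchanging the values of $\xi'$ on these sets lifts the exchange for $\xi$. It does not alter the pullback of any partition in $X'(p')$. So $\xi^*x$ is unchanged. □

Lemma 6. *The inclusion $X'(\Omega)\subset X''(\Omega)$ is an equivalence.*

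Proof. We check the four conditions of the marked Lemma 2.

(a) Both functors have the form $X_{\mathcal M}$. By Lemma 3 we need only compare their Grothendieck groups. The map between them is injective, since moving the second mark to the first gives a retraction. Let $o$ be the uniform space $\{0,1\}$ marked by $0,1$. If $i,j\in s$ have equal masses, then
$$(s,i,j)\times o\cong(s,i,i)\times o$$
by the transposition of $(i,1)$ and $(j,1)$. So the map is also onto.

(b) Both spaces have one vertex. Let $\mathcal A$ have $\alpha,\beta$ in distinct atoms $A,B$ of equal measure. Let $\mathcal C=\langle C_0,C_1\rangle$ come from a realization of $o$ independent of $\mathcal A$. Exchanging $A\cap C_1$ and $B\cap C_1$ gives a partition $\mathcal A'$ in $X'(\Omega)$ with $\mathcal A'\cdot\mathcal C=\mathcal A\cdot\mathcal C$. So $\mathcal A$ and $\mathcal A'$ agree in $\pi_1X''(\Omega)$.

Conditions (c) and (d) use one construction. Let $f\colon T\to X''(p)$ be a map from a finite complex. Refining $p$, we may assume that its marks $i,j$ are distinct. Let $\xi$ realize $(p,i,j)$. Let $\eta$ be independent of $\xi$ and realize $(p,j,i)$, with the marks reversed. Let $c$ be a uniform $\{0,1\}$-valued variable independent of $(\xi,\eta)$, with partition $\mathcal C$. Put
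$$(\xi_c,\eta_c)=\begin{cases}(\xi,\eta)&\text{where }c=0,\\(\eta,\xi)&\text{where }c=1,\end{cases}\qquad g=\xi^*f\cdot\eta^*f,\qquad g_c=\xi_c^*f\cdot\eta_c^*f .$$
The triples $(\xi_c,\eta_c,c)$ and $(\xi,\eta,c)$ have the same law. Both $\xi_c$ and $\eta_c$ send $\alpha,\beta$ into $\{i,j\}$, so $g_c$, like $g$, maps into $X''(\Omega)$.

For each edge $\epsilon$, the partitions $g(\epsilon)$ and $g_c(\epsilon)$ agree on each atom of $\mathcal C$. Thus $g(\epsilon)\cdot\mathcal C=g_c(\epsilon)\cdot\mathcal C$. For a simplex with consecutive edges $\epsilon_1,\dots,\epsilon_r$, consider the tuples
$$\big(g(\epsilon_1),\dots,g(\epsilon_l),\ \mathcal C,\ g_c(\epsilon_{l+1}),\dots,g_c(\epsilon_r)\big),\qquad0\le l\le r. \tag{7}$$
They are independent: the entries other than $\mathcal C$ are independent on each atom of $\mathcal C$, and each of them is independent of $\mathcal C$. They form the prisms of a homotopy from $g$ to $g_c$ in $X''(\Omega)$, which moves the base point along the loop $\mathcal C$.

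Choose $c$ with $c(\alpha)=0$ and $c(\beta)=1$. Then $\xi_c$ equals $i$ at both marks, and $\eta_c$ equals $j$ at both marks. So $g_c$ maps into $X'(\Omega)$.

(d) Let $T$ be a sphere of dimension $n\ge2$. By (6) and (7),
$$[\xi^*f]+[\eta^*f]=[g]=[g_c],$$
and this comes from $\pi_nX'(\Omega)$. For two realizations $\xi_1,\xi_2$ we can use one $\eta$ independent of both. So $[\xi_1^*f]$ and $[\xi_2^*f]$ agree modulo the image of $\pi_nX'(\Omega)$. That image is invariant under the fundamental group by (b). The assertion about translates now follows from (6).

(c) Let $T$ be a ball and suppose $f(\partial T)\subset X'(p)$. Obtain $c'$ from $c$ by interchanging $0$ and $1$ on the set $\{\xi=j,\ \eta=i\}$. Then $c'$ is still uniform and independent of $(\xi,\eta)$, and $c'(\alpha)=c'(\beta)=0$.

The partitions of $f|_{\partial T}$ do not separate $i$ from $j$, so $g_{c'}=g_c$ on $\partial T$. The homotopy (7) for $c'$, restricted to $\partial T$, lies in $X'(\Omega)$. It joins $g|_{\partial T}$ to $g_c|_{\partial T}$, which extends over $T$ within $X'(\Omega)$. Hence
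$$[\xi^*f|_{\partial T}]\,[\eta^*f|_{\partial T}]=1$$
in the homotopy group of $X'(\Omega)$. Again one $\eta$ serves for any two realizations $\xi$, so all copies of $[\xi^*f|_{\partial T}]$ coincide. By (6), this class is fixed by the fundamental group. □

All the conditions of Lemma 2 now hold for $X\to Y$, and Theorem 3 is proved. □

**4. The cocycle equation.** We need one elementary fact, familiar from the theories of scissors congruence and ordered groups:

*Any finitely many positive reals are nonnegative integer combinations of some $\mathbb Q$-linearly independent positive reals.*

To see this, let $S$ be their $\mathbb Q$-span, and extend the inclusion $S\subset\mathbb R$ to a linear functional $\lambda$ on $\mathbb R\otimes_{\mathbb Q}S$. The given elements lie in the interior of the cone over a large simplex in the hyperplane $\lambda=1$. Move its vertices slightly into the dense subset $S$. They then form a positive basis in which the given elements have positive rational coordinates. Divide this basis by a common denominator.

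Proof of Theorem 2. Functions of the stated form are cocycles. For the converse, we show that
$$H_n(Y;\mathbb Q)\to H_n(BU;\mathbb Q)\quad\text{is injective}. \tag{8}$$
Let $z$ be a rational cycle in $Y$ whose image bounds. For some finite partition $p$, the cycle lies in $Y(p)$ and its image bounds in $BU(p)$. For a finite space $q$ put
$$Y(p,q)=\{(w,v,t)\in BU(p)\times BV(q)\times\mathsf C:\ \kappa(w+v)+\delta t=0\},$$
where $w+v$ is formed in $BU(p\times q)$. Setting $v=0$ embeds $Y(p)$ in $Y(p,q)$, and addition maps $Y(p,q)$ to $Y(p\times q)$. So it suffices to make $z$ bound in some $Y(p,q)$.

The value $\kappa(w+v)$ depends only on $w$ and the law $\mu$ of $v$; call it $\Phi(w,\mu)$. Replacing $v$ by its law gives a map
$$Y(p,q)\to BU(p)_\Phi. \tag{9}$$
The image of $z$ does not depend on $q$, and by Lemma 4 it is the boundary of a rational chain $y$.

Only finitely many laws occur in $y$. Take their product and split its points, using the fact above, to obtain a space $q$ whose distinct masses are $\mathbb Q$-linearly independent. Every simplex of $y$ then lifts along (9).

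If two functions on $q$ have the same law, their corresponding level sets contain equally many points of each mass. So the functions differ by an automorphism of $q$. The nonempty fibres of (9) are therefore orbits of the finite group $\operatorname{Aut}(q)$, and (9) is injective on invariant rational chains.

Lift $y$ and average the lift over $\operatorname{Aut}(q)$. The boundary of the result and the cycle $z$ are both invariant, and have the same image. They are thus equal, which proves (8).

By Theorem 3 and (8), the map $u^*\colon H^n(BU;Q)\to H^n(X;Q)$ is onto. Since $H_n(BU;\mathbb Q)=\Lambda^n_{\mathbb Q}(U\otimes\mathbb Q)$ by [3, V.6.4], each class in $H^n(BU;Q)$ contains an alternating multi-additive form. This gives the stated formula.

Finally, let $n=2$ and let $f$ be symmetric. As $\delta h$ is symmetric, $b(u(\mathcal A),u(\mathcal B))$ is both symmetric and antisymmetric on independent pairs. So it vanishes there. □

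For $n=1$ and $Q=\mathbb R$, Theorem 2 says that every real additive partition entropy is $b\circ u$ for an additive $b\colon V\times K\to\mathbb R$. Putting $\mathfrak m(A)(a)=b(a1_A,0)$ recovers the theorem of [16]. We end with two conditions under which noncommutativity cannot occur.

Remark 1. *Let $I$ be an additive partition entropy with values in a Hausdorff topological group. Suppose that $A\mapsto I(\langle A,A^c\rangle)$ is continuous on $\{A:0<P(A)<1\}$ in the metric $P(A\triangle B)$. Then all values of $I$ commute.*

Indeed, write $I=\varphi\circ J$. The element (3) vanishes when its two logarithms are linearly dependent over $\mathbb Q$. For fixed $A$ this holds for a dense family of sets $B$. By continuity, $\varphi$ kills all the elements (3), and these generate the commutator subgroup of $\Gamma$.

Remark 2. *If an additive partition entropy takes values in the invertible $d\times d$ matrices over a field, then all its values commute.*

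Indeed, finitely many values $I(\mathcal C_1),\dots,I(\mathcal C_r)$ linearly span all the others. Any pair $\mathcal A,\mathcal B$ has a copy $\mathcal A',\mathcal B'$ independent of the $\mathcal C_i$. By (2) and Theorem 1, the two pairs have the same commutator. But $I(\mathcal A')$ commutes with each $I(\mathcal C_i)$, and hence with $I(\mathcal B')$.
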